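# Beyond Traps: Noisy Gradient Descent Finds Planted Shallow Ground States in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow variational quantum circuits avoid barren plateaus, but their poor local minima are widely taken to make them untrainable without a good initial guess. A central piece of evidence is a planted problem of Anschuetz and Kiani. There, a checkerboard circuit fails to find a ground state prepared by a random circuit of the same shape, and reliable training appears to need exponentially many parameters. We prove that gradient-based training solves this problem in polynomial time. For Haar random targets of any constant depth, in any lattice dimension, noisy gradient descent reaches fidelity $1-\varepsilon$ with the full $n$-qubit ground state in $\mathrm{poly}(n/\varepsilon)$ steps. It does so from every initial point, with no extra gates or ancillas, and despite inverse-polynomial adversarial errors in all measured values. The objective is changed in one way: we take a logarithm of each local energy before summing. The proof combines a general convergence theorem for nonconvex lattice problems with a local rigidity theorem for random shallow circuits.

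## 1 Introduction

Two obstacles dominate the theory of variational quantum algorithms. Deep circuits have exponentially small gradients [2]. Shallow circuits with local costs have large gradients [3], but Anschuetz and Kiani [1] gave strong evidence that they are swamped with traps. In a model with independent, locally scrambled light cones, they found that only a superpolynomially small fraction of local minima lie near the ground state energy.

They tested this picture on a planted problem. A random checkerboard circuit, the *teacher*, defines a local Hamiltonian. A *student* circuit of the same shape is trained to find its ground state. Although a perfect solution exists, training failed increasingly badly as the system grew. They also argued heuristically that other losses and optimizers are unlikely to help. The remedies they identified were a good initialization, symmetry or other known structure, and exponential overparameterization.

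A count of local minima, however, is not a lower bound on training time. This leaves the motivating question open: can a generic, underparameterized, shallow circuit be trained efficiently from scratch?

Here we show that on the planted problem it can. We first prove that noisy gradient descent on a logarithmic local loss solves every lattice problem that admits a certain kind of local repair. The proof makes no assumption on the number of local minima, and it does not require the dynamics to mix globally. We then prove that random shallow circuits admit such repairs. The reason is that wherever the student has low energy, its gates must agree with the teacher's up to changes of basis on the wires.

## 2 Results

### 2.1 Preliminaries

Place $n=\ell^d$ qubits on the lattice $(\mathbb Z/\ell\mathbb Z)^d$, with $\ell$ even. Write $B(x,r)$ for the ball of radius $r$ in graph distance, and call $h(x)=x_1+\dots+x_d$ the *height* of $x$.

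A *checkerboard circuit* of depth $L\le \ell/10$ is specified by any sequence $\mathbf a_1,\dots,\mathbf a_L$ of standard basis vectors. Layer $t$ applies a two-qubit gate to each pair $(x,x+\mathbf a_t)$ with $h(x)\equiv t \pmod 2$. We call $x$ the *lower* site of the pair and $x+\mathbf a_t$ its *upper* site. For $d=1$ this is the usual brickwork on a ring.

Each student gate is a product of 15 Pauli rotations $e^{-i\theta P/2}$ in Cartan form, so it can be any two-qubit unitary up to phase. The student state is $|\theta\rangle=U(\theta)|0^n\rangle$, with $p=15nL/2$ angles.

A teacher $V$ with the same layout defines

$$H=\sum_x P_x,\qquad P_x=V\,|1\rangle\langle 1|_x\,V^\dagger .$$

Its unique ground state is $|\psi\rangle=V|0^n\rangle$. Its gap is $1$, so

$$1-|\langle\psi|\theta\rangle|^2\le\langle\theta|H|\theta\rangle .$$

Up to a factor of two, the Hamiltonians of [1, Section 2.4.2] have this form with $d=1$.

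Negative results on such landscapes include [1, 4, 5]. Convergence theorems for unstructured circuits use exponentially many parameters [6, 7]. Benign landscapes have been reported for matrix product states, in explicit contrast with brickwork circuits [8]. General guarantees for noisy gradient descent take time exponential in the number of parameters [9].

Separately, dedicated algorithms learn arbitrary shallow states using larger circuits [10, 11, 12], and others reconstruct random circuits [13, 14]. We do not claim that learnability by some algorithm is new. Our subject is gradient-based training. Table 1 summarizes the comparison.

| Result | Method | Conclusion |
|---|---|---|
| [1] | Gradient descent on the energy | Poor minima; fails numerically on the planted problem |
| [6, 7] | Gradient descent | Convergence guarantees with exponentially many parameters |
| [9] | Noisy gradient descent | Converges, in general in exponential time |
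| [10–14] | Dedicated reconstruction | Polynomial time; not variational training |
| This work | Noisy gradient descent | Polynomial time, $O(n)$ parameters, any initial point |

*Table 1. Previous results and the present one.*

### 2.2 Training in the Presence of Noise

Call observables $O_x$ *admissible* if $O_x$ is supported on $B(x,L)$, satisfies $P_x\le O_x\le I$, and annihilates $|\psi\rangle$. The basic choice is $O_x=P_x$. We minimize

$$G(\theta)=\sum_x\log\Big(1+\frac{e_x(\theta)}{\delta}\Big),\qquad e_x(\theta)=\langle\theta|O_x|\theta\rangle, \tag{1}$$

where $\delta>0$ is small. The update is

$$\theta_{k+1}=\theta_k-\eta g_k+\sqrt{2\eta/\beta}\;\xi_k,\qquad g_k=\sum_x\frac{\widehat{\nabla e_x}(\theta_k)}{\hat e_x(\theta_k)+\delta}. \tag{2}$$

Here $\xi_k$ is a fresh standard Gaussian vector, drawn after $g_k$ is fixed.

Hats denote estimates. Each $\hat e_x\in[0,1]$, and each estimated partial derivative, is accurate to within $\tau$. Derivatives with respect to angles on which $e_x$ cannot depend are set to zero. The others come from the parameter shift rule, which expresses $\partial_je_x$ as half the difference of two values of $e_x$. As in the statistical query framework of [1], the errors may be adversarial.

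**Theorem 1 (Planted shallow circuits are trainable).** *Fix $d$ and $L$. There are constants $C$ and $\beta$ such that, for all $n$ and $\varepsilon\in(0,1/2)$, one can choose*

$$\delta^{-1},\ \eta^{-1},\ \tau^{-1},\ K\ \le\ (n/\varepsilon)^C,$$

*independently of the teacher, so that the following holds with probability at least $1-\varepsilon$ over a teacher with independent Haar random gates. For all admissible observables, every initial point $\theta_0$, and every choice of errors,*

$$\Pr\big[\langle\theta_k|H|\theta_k\rangle\le\varepsilon\big]\ge1-\varepsilon,$$

*where $k$ is uniform in $\{1,\dots,K\}$.*

*If the teacher's gates are independent with densities at most $\Lambda$ relative to Haar measure, the same holds with the bound $(\Lambda n/\varepsilon)^C$.*

The theorem bounds the total energy, and hence the infidelity of the whole state. Its last sentence covers an arbitrary teacher after each gate is randomly perturbed by an inverse-polynomial amount. By Hoeffding's inequality, polynomially many shots achieve tolerance $\tau$ in all queries with high probability.

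We now specialize to two settings studied in [1].

**Checkerboard ansatzes on a ring.** In one dimension, randomness can be replaced by a condition on individual gates, and the depth may grow. We normalize operator Schmidt coefficients by the Hilbert–Schmidt norm, so that all four equal $1$ for SWAP.

**Corollary 2.** *Let $d=1$. Suppose that both Schmidt coefficients of $V_g|00\rangle$ are at least $s>0$ for every first-layer gate, and that all four operator Schmidt coefficients of every later gate are at least $s$. Then the guarantee of Theorem 1 holds for this teacher, with $\beta=\mathrm{poly}(L)$ and the bound $(n/(s\varepsilon))^{\mathrm{poly}(L)}$. For Haar distributed gates, independent or not, $s=(\varepsilon/n)^{O(1)}$ is valid with probability at least $1-\varepsilon$.*

This includes teachers that repeat the same two layers, as those of [1] do. It gives quasipolynomial training time at polylogarithmic depth.

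**Teacher–student learning.** The Hamiltonian need not be supplied.

**Corollary 3.** *Fix $d$ and $L$, and let the teacher be Haar random. With probability $1-O(\varepsilon)$, the training of Theorem 1 can be carried out successfully given only $\mathrm{poly}(n/\varepsilon)$ copies of $|\psi\rangle$.*

### 2.3 Loss Landscapes That Admit Local Repair

The following heuristic motivates the logarithm. High fidelity requires local energies of order $1/n$. Training on the energy must therefore end at a temperature of order $1/n$, where a barrier of constant height takes exponentially long to cross.

In (1), every term lies between $0$ and $\log(1+1/\delta)=O(\log(n/\varepsilon))$. At constant temperature, any barrier involving a bounded number of sites is then crossed in polynomial time. A badly violated term still costs a fixed fraction of $\log(1/\delta)$, which is enough to outweigh the local entropy. What remains is to show that rearrangements of bounded size always suffice.

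A *$(q,R)$-local problem*, for integers $q,R\ge1$, places at most $q$ angles at each site. It has smooth $2\pi$-periodic functions $e_x$ with values in $[0,1]$. Each $e_x$ depends only on the angles in $B(x,R)$, and its first and second partial derivatives are at most $1$ in absolute value.

**Definition.** For $\kappa\ge1$, the problem is *$\kappa$-repairable* if, for every $\theta$, site $x$ and integer $r\ge0$, there is a $\theta'$ that agrees with $\theta$ outside $B(x,r+R)$ and satisfies

$$e_y(\theta')=0\quad\text{for }y\in B(x,r),\qquad e_y(\theta')\le\kappa\max_{z\in B(y,R)}e_z(\theta)\quad\text{for all }y. \tag{3}$$

In words, any ball can be made perfect, and its boundary is damaged only in proportion to errors already present nearby. The repaired point may be far from $\theta$, and the optimizer never computes it.

**Theorem 4 (Repairable problems are trainable).** *Fix $d$. For $\varepsilon\in(0,1/2)$ there are parameters $\beta=\mathrm{poly}(q,R)$ and*

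$$\delta^{-1},\ \eta^{-1},\ \tau^{-1},\ K\ \le\ (\kappa n/\varepsilon)^{\mathrm{poly}(q,R)}$$

*with the following property. On every $\kappa$-repairable $(q,R)$-local problem, from every initial point and for every choice of errors, the update (2) gives $\sum_xe_x(\theta_k)\le\varepsilon$ with probability at least $1-\varepsilon$, where $k$ is uniform in $\{1,\dots,K\}$.*

In the Methods we define a number $\sigma(V)\in[0,1]$ that measures how well conditioned the teacher is.

**Theorem 5 (Well-conditioned teachers are repairable).** *If $\sigma(V)\ge\sigma>0$, then any admissible observables define a $(15L,7L^2)$-local problem that is $\kappa$-repairable with $\kappa=(2L/\sigma)^{O(L)}$. The implied constant depends only on $d$.*

Random teachers have inverse-polynomial $\sigma(V)$, so Theorem 1 follows. All proofs are in the Supplemental Information.

## 3 Discussion

We have shown that the planted problem used to illustrate the untrainability of shallow circuits is trainable in polynomial time, without a warm start, symmetry, or overparameterization.

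This does not contradict the theorems of [1]. Their query lower bound of $2^{\Omega(L^d)}$ is a constant at fixed depth, and their landscape result counts minima. What fails is the inference from many traps to long training. Their argument against changing the loss assumes that the new loss is within constant factors of the old one, which (1) is not.

The result has limits. The exponent $C$ is large, so Theorem 1 is a statement about complexity and not a practical running time. The student must have the teacher's layout. For $d\ge2$ we treat only constant depth, and we do not cover degenerate teachers or quantum convolutional networks. We have not proved that the logarithm is necessary. Nor do we claim a quantum advantage, since local expectation values at constant depth are classically computable.

Theorem 4 offers a test of trainability that does not require classifying critical points. It would be interesting to know which other models pass it.

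## 4 Methods

### 4.1 Local Equilibrium of Noisy Gradient Descent

The free energy decreases along noisy gradient descent, up to small errors. Since it is bounded, its rate of decrease must be small at most times. At such times every small ball is close to thermal equilibrium, conditioned on its exterior.

This idea goes back to Holley [15]. We use the Fisher information argument of Balasubramanian et al. [16], in the spirit of conditional mixing [17] and locally stationary distributions [18]. Sums of logarithms are familiar from sparse recovery [19], and a logarithmic loss explains the power-law escape times found in [20].

The additional step here is that, for the loss (1), local equilibrium forces *every* local energy to be polynomially small. We obtain this from (3) by an iteration modeled on Widman's hole-filling technique [21].

### 4.2 The Conditioning of a Checkerboard Circuit

Write $V_t$ for layer $t$, and let $\chi_t(V)=V_t\cdots V_1|0^n\rangle$. Heights of nearby sites are compared after lifting to $\mathbb Z^d$, which is unambiguous because $\ell\ge10L$.

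Let $g=(u,v)$ be a pair in layer $t\ge2$, with lower site $u$. Let $A_g$ be the union of the layer-$t$ pairs that contain a site of $B(u,2t)$ of height less than $h(u)$. By parity, all sites of $A_g$ have height less than $h(u)$.

The *cut of $g$* separates $A_g\cup\{u\}$ from all other qubits. No layer-$t$ gate other than $g$ crosses it. Let $r_g$ be the largest Schmidt rank of $\chi_{t-1}(V')$ across this cut, over all circuits $V'$ with the given layout. Define

$$\sigma_g(V)=\text{the }(4r_g)\text{-th largest Schmidt coefficient of }\mathrm{SWAP}_{uv}\,\chi_{t-1}(V)$$

across the same cut. Set $\sigma(V)=\min_g\sigma_g(V)$, with $\sigma(V)=1$ if $L=1$.

When $\sigma_g>0$, any non-product gate on $(u,v)$ raises the Schmidt rank of $\chi_{t-1}(V)$ above what $t-1$ layers can produce. This lets us compare student and teacher one layer at a time. Layer-by-layer peeling also underlies the learning algorithm of [13]. To prove $\sigma_g>0$ we read the circuit in a spatial direction, as is done for dual-unitary circuits [22].

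## References

1. E. R. Anschuetz and B. T. Kiani, Quantum variational algorithms are swamped with traps, *Nat. Commun.* 13, 7760 (2022); arXiv:2205.05786.
2. J. R. McClean et al., Barren plateaus in quantum neural network training landscapes, *Nat. Commun.* 9, 4812 (2018).
3. M. Cerezo et al., Cost function dependent barren plateaus in shallow parametrized quantum circuits, *Nat. Commun.* 12, 1791 (2021).
4. E. R. Anschuetz, Critical points in quantum generative models, ICLR 2022.
5. N. A. Nemkov, E. O. Kiktenko and A. K. Fedorov, Barren plateaus are swamped with traps, arXiv:2405.05332.
6. X. You, S. Chakrabarti and X. Wu, A convergence theory for over-parameterized variational quantum eigensolvers, arXiv:2205.12481.
7. M. Wiedmann et al., On the convergence of the variational quantum eigensolver and quantum optimal control, arXiv:2509.05295.
8. H.-K. Zhang et al., Absence of poor local minima in matrix product states, arXiv:2606.09988.
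9. M. Raginsky, A. Rakhlin and M. Telgarsky, Non-convex learning via stochastic gradient Langevin dynamics, COLT 2017.
10. H.-Y. Huang et al., Learning shallow quantum circuits, STOC 2024.
11. Z. Landau and Y. Liu, Learning quantum states prepared by shallow circuits in polynomial time, STOC 2025.
12. H.-S. Kim, I. H. Kim and D. Ranard, Learning state preparation circuits for quantum phases of matter, arXiv:2410.23544.
13. B. Fefferman, S. Ghosh and W. Zhan, Anti-concentration for the unitary Haar measure and applications to random quantum circuits, arXiv:2407.19561.
14. S. Arunachalam, Q. Huang and M. Sinha, Learning random quantum circuits and the emergence of pseudorandomness, arXiv:2609.39821.
15. R. Holley, Free energy in a Markovian model of a lattice spin system, *Commun. Math. Phys.* 23, 87 (1971).
16. K. Balasubramanian et al., Towards a theory of non-log-concave sampling, arXiv:2202.05214.
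17. X. Cheng, B. Wang, J. Zhang and Y. Zhu, Fast conditional mixing of MCMC algorithms for non-log-concave distributions, NeurIPS 2023.
18. K. Liu et al., Locally stationary distributions, arXiv:2405.20849.
19. E. J. Candès, M. B. Wakin and S. P. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, *J. Fourier Anal. Appl.* 14, 877 (2008).
20. T. Mori, L. Ziyin, K. Liu and M. Ueda, Power-law escape rate of SGD, ICML 2022.
21. K.-O. Widman, Hölder continuity of solutions of elliptic systems, *Manuscripta Math.* 5, 299 (1971).
22. B. Bertini, P. Kos and T. Prosen, Exact correlation functions for dual-unitary lattice models in 1+1 dimensions, *Phys. Rev. Lett.* 123, 210601 (2019).

---

# Supplemental Information

## A Repairable Problems Are Trainable

We prove Theorem 4. Let $p\le qn$ be the number of angles, and put $D=(2R+1)^d$. Choose an integer $J=O(D\log D)$ such that

$$\Big(\frac D{D+1}\Big)^J(8RJ+1)^d\le\frac14 .$$

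Set

$$\rho=4RJ,\qquad N=(2\rho+2R+1)^d,\qquad m=qN,\qquad \beta=16(2m+1).$$

All of these are $\mathrm{poly}(q,R)$. Next set

$$\delta=\min\Big\{\kappa^{-8N},\ e^{-16},\ \frac1{4Dm},\ \Big(\frac{\varepsilon}{4n}\Big)^2\Big\},\qquad M=\log(1+1/\delta),\qquad \Gamma=\frac{2D(n+p)}{\delta^2}.$$

Each angle affects at most $D$ terms of $G$. Hence $|\partial_jG|\le D/\delta$ and $|\partial_i\partial_jG|\le2D/\delta^2$. It follows that $G$, $\|\nabla G\|$ and $\|\nabla^2G\|$ are all at most $\Gamma$.

Each summand in each coordinate of $g_k$ has error at most $2\tau/\delta^2$, so

$$\|g_k-\nabla G(\theta_k)\|\le\Gamma\tau .$$

We take $\eta,\tau\le1$ throughout.

Call $\theta$ *settled at $x$* if no change of the angles in $B(x,\rho)$ lowers $G$ by more than $M/8$.

### A.1 Settled Points Have Small Energy

**Lemma 6.** *If $\theta$ is settled at $x$, then $e_x(\theta)\le\sqrt\delta$.*

*Proof.* Write $b_y=\log(1+e_y(\theta)/\delta)\in[0,M]$ and $S(r)=\sum_{y\in B(x,r)}b_y$. For $R\le r\le\rho-R$, take the repair $\theta'$ of $B(x,r)$.

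The terms in $B(x,r)$ become zero, and those outside $B(x,r+2R)$ do not change. There are at most $N$ remaining sites $y$. By (3), the new term at each is at most

$$\log\kappa+\sum_{z\in B(y,R)}b_z .$$

Every $z$ that occurs here lies in $B(x,r+3R)\setminus B(x,r-R)$, and it occurs at most $D$ times. Therefore

$$\frac M8\ge G(\theta)-G(\theta')\ge S(r)-N\log\kappa-D\big[S(r+3R)-S(r-R)\big].$$

Our choice of $\delta$ gives $N\log\kappa\le M/8$, and clearly $S(r)\ge S(r-R)$. Put $s_j=S(4Rj)$ and take $r=4Rj+R$ for $0\le j<J$. We obtain $(D+1)s_j\le M/4+Ds_{j+1}$, that is,

$$s_j-\frac M4\le\frac D{D+1}\Big(s_{j+1}-\frac M4\Big).$$

Since $s_J\le(8RJ+1)^dM$, iteration gives $b_x=s_0\le M/2$. Thus

$$e_x\le\delta\big(\sqrt{1+1/\delta}-1\big)\le\sqrt\delta. \qquad\blacksquare$$

### A.2 Small Fisher Information Implies Settled Points

All densities are taken relative to the uniform probability measure on the torus of angles. Let $\nu\propto e^{-\beta G}$. For a smooth positive density $\mu$, define

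$$I(\mu)=\int\|\nabla\log(\mu/\nu)\|^2\,d\mu .$$

**Lemma 7.** *For every site $x$,*

$$\mu(\theta\text{ is not settled at }x)\le\delta+e^{\beta NM/2}\sqrt{I(\mu)} .$$

*Proof.* Condition on the angles outside $B(x,\rho)$. At most $m$ angles remain. Let $\mu'$ and $\nu'$ be their conditional laws, and let $G_*$ be the conditional minimum of $G$.

On the cube of half-width $\delta/(Dm)$ around a minimizer, $G\le G_*+1$. This cube has measure at least $(\delta/(\pi Dm))^m\ge\delta^{2m}$. Since $M\ge16$ and $M\ge\log(1/\delta)$,

$$\nu'(G>G_*+M/8)\le e^{-\beta(M/8-1)}\delta^{-2m}\le\delta^{\beta/16-2m}=\delta .$$

At most $N$ terms depend on the remaining angles, so $\max\nu'/\min\nu'\le e^{\beta NM}$. The uniform measure on a torus of period $2\pi$ has Poincaré constant $1$. Comparing with it gives

$$\operatorname{Var}_{\nu'}f\le e^{\beta NM}\int\|\nabla f\|^2d\nu' .$$

Take $f=\sqrt{\mu'/\nu'}$. The standard comparison between total variation distance and classical fidelity yields

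$$d_{\rm TV}(\mu',\nu')^2\le1-\Big(\int f\,d\nu'\Big)^2=\operatorname{Var}_{\nu'}f\le\frac{e^{\beta NM}}4\int\|\nabla\log(\mu'/\nu')\|^2d\mu' .$$

The last gradient consists of some of the coordinates of $\nabla\log(\mu/\nu)$. Averaging over the conditioned angles and applying Jensen's inequality proves the claim. ∎

### A.3 The Fisher Information Is Small at Most Times

For $t=k\eta+s$ with $0\le s\le\eta$, put

$$X_t=\theta_k-sg_k+\sqrt{2s/\beta}\,\xi_k,$$

and let $\mu_t$ be its law. Since $\|g_k\|\le2\Gamma$,

$$\mathbb E\|X_t-\theta_k\|^2\le4\Gamma^2\eta^2+2p\eta/\beta\le6\Gamma^2\eta. \tag{4}$$

The next lemma adapts [16] to the torus and to adversarial errors.

**Lemma 8.** *The average $\bar I$ of $I(\mu_t)$ over $t\in[\eta,(K+1)\eta]$ satisfies*

$$\bar I\le\frac{2\beta}{K\eta}\Big[\beta\Gamma+p\log\big(1+\sqrt{\pi\beta/\eta}\big)\Big]+\beta^2\big(2\Gamma^2\tau^2+12\Gamma^4\eta\big).$$

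*Proof.* Let $\varphi_s$ be the wrapped Gaussian density of variance $2s/\beta$ in each coordinate. For $s>0$,

$$\mu_t(\theta)=\mathbb E\,\varphi_s(\theta-\theta_k+sg_k)$$

is smooth and positive. Differentiating gives

$$\partial_t\mu_t=\nabla\cdot(\mu_t\bar g_t)+\beta^{-1}\Delta\mu_t,\qquad \bar g_t(\theta)=\mathbb E[g_k\mid X_t=\theta].$$

Integration by parts, followed by the inequalities of Young and Jensen, gives

$$\begin{aligned}\frac d{dt}\mathrm{KL}(\mu_t\|\nu)&=-\frac{I(\mu_t)}\beta-\int\big\langle\bar g_t-\nabla G,\ \nabla\log(\mu_t/\nu)\big\rangle\,d\mu_t\\&\le-\frac{I(\mu_t)}{2\beta}+\frac\beta2\,\mathbb E\|g_k-\nabla G(X_t)\|^2 .\end{aligned}$$

By (4), the last expectation is at most $2\Gamma^2\tau^2+12\Gamma^4\eta$.

We check that the relative entropy is continuous at each time $k\eta$ with $k\ge1$. Because $g_k$ is bounded, $\varphi_s(\cdot+sg_k)\le c\,\varphi_{2s}$ with $c$ independent of $s\le\eta$. So $\mu_t$ stays uniformly bounded as $s\downarrow0$. It is also within $O(\sqrt s)$ of $\mu_{k\eta}*\varphi_s$ in $L^1$, and hence converges to $\mu_{k\eta}$ in $L^1$. These two facts give continuity from the right. Continuity from the left follows from smoothness.

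We may therefore integrate over the whole interval. At its start,

$$\mu_\eta\le\max\varphi_\eta\le\big(1+\sqrt{\pi\beta/\eta}\big)^p,\qquad \nu\ge e^{-\beta\Gamma}.$$

Thus $\mathrm{KL}(\mu_\eta\|\nu)$ is at most the bracket in the statement. At the end of the interval the relative entropy is nonnegative. ∎

### A.4 Proof of Theorem 4

Choose $t$ uniformly in $[\eta,(K+1)\eta)$, so that $k=\lfloor t/\eta\rfloor$ is uniform in $\{1,\dots,K\}$. By Lemma 7 and Jensen's inequality, $X_t$ is settled at every site except with probability at most

$$n\delta+ne^{\beta NM/2}\sqrt{\bar I}.$$

When it is settled everywhere, Lemma 6 gives $\sum_xe_x(X_t)\le n\sqrt\delta\le\varepsilon/4$.

The function $\sum_xe_x$ is $\Gamma$-Lipschitz. By (4) and Markov's inequality, its values at $X_t$ and $\theta_k$ differ by more than $\varepsilon/2$ with probability at most $24\Gamma^4\eta/\varepsilon^2$. Hence

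$$\Pr\Big[\sum_xe_x(\theta_k)>\varepsilon\Big]\le\frac\varepsilon4+ne^{\beta NM/2}\sqrt{\bar I}+\frac{24\Gamma^4\eta}{\varepsilon^2}.$$

The quantities $\delta^{-1}$, $\Gamma$ and $e^{\beta NM}=(1+1/\delta)^{\beta N}$ are all at most $(\kappa n/\varepsilon)^{\mathrm{poly}(q,R)}$. By Lemma 8, we can choose first $\tau^{-1}$ and $\eta^{-1}$, and then $K$, within a bound of the same form so that the last two terms are each at most $\varepsilon/4$. ∎

## B Local Rigidity of Checkerboard Circuits

We prove Theorem 5. Assume $\sigma(V)\ge\sigma>0$, and abbreviate $\chi_t=\chi_t(V)$. Norms of operators are operator norms unless stated otherwise.

### B.1 A Test for Product Gates

Fix a pair $g=(u,v)$ in layer $t\ge2$, and let $r=r_g$. Take a Schmidt decomposition across its cut,

$$\chi_{t-1}=\sum_{\alpha=1}^r l_\alpha\otimes l'_\alpha ,$$

with the coefficients absorbed into the $l_\alpha$. Give the space $\mathsf M_2$ of $2\times2$ matrices the Hilbert–Schmidt norm. Define linear maps on $\mathsf M_2\otimes\mathbb C^r$ by

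$$F(X\otimes|\alpha\rangle)=X_u\,l_\alpha,\qquad F'(X\otimes|\alpha\rangle)=X_v\,l'_\alpha .$$

Expanding in the four matrix units shows that $\|F\|,\|F'\|\le2$.

For a two-qubit operator $W$, let $\widehat W$ be its $4\times4$ coefficient matrix as an element of $\mathsf M_2\otimes\mathsf M_2$. The singular values of $\widehat W$ are the operator Schmidt coefficients of $W$. The coefficient matrix of $W_{uv}\chi_{t-1}$ across the cut is

$$F\,(\widehat W\otimes I_r)\,F'^{\mathsf T}. \tag{5}$$

**Lemma 9.** *Suppose $W$ is unitary and the $(r+1)$-th Schmidt coefficient of $W_{uv}\chi_{t-1}$ is at most $2\gamma$. Then $W$ is within $28\gamma/\sigma^2$ of a product of single-qubit unitaries.*

*Proof.* The matrix $\widehat{\mathrm{SWAP}}$ is unitary. Applying (5) to SWAP therefore shows that $F$ and $F'$ are injective, each with smallest singular value at least $\sigma/2$.

Let $c_1\ge\dots\ge c_4$ be the singular values of $\widehat W$. The $(r+1)$-th singular value of $\widehat W\otimes I_r$ is $c_2$. So (5) gives $\sigma^2c_2/4\le2\gamma$.

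Keeping the leading operator Schmidt term places $W$ within $\sqrt3c_2$ of a product $X\otimes Y$. The singular values of $X\otimes Y$ are then within $\sqrt3c_2$ of $1$. Replacing $X$ and $Y$ by their unitary polar factors moves the product by at most another $\sqrt3c_2$. Finally, $2\sqrt3c_2\le28\gamma/\sigma^2$. ∎

### B.2 Peeling the Layers

**Lemma 10.** *For every student $U$ there is a checkerboard circuit $\tilde V$ with $\tilde V|0^n\rangle\propto|\psi\rangle$ such that each gate $g$, with lower site $u$, satisfies*

$$\|U_g-\tilde V_g\|\le(2L/\sigma)^{O(L)}\max_{z\in B(u,5L^2)}\sqrt{e_z}.$$

*Proof.* Write $\phi_t=\chi_t(U)$. We construct products $S_t$ of single-qubit unitaries for $t=L,\dots,1$, starting from $S_L=I$. Given $S_t$, put

$$C_t=S_tV_t\cdots V_1,\qquad P_{t,x}=C_t|1\rangle\langle1|_xC_t^\dagger,\qquad E_{t,x}=\|P_{t,x}\phi_t\| .$$

Admissibility gives $E_{L,x}\le\sqrt{e_x}$.

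*Step 1: local closeness of states.* Let $t\ge2$ and let $g=(u,v)$ lie in layer $t$. Put $\Omega=A_g\cup\{u,v\}$, and let $\Omega^+\subseteq B(u,4L)$ be its neighborhood of radius $t$. Define

$$\gamma_g=\sum_{z\in\Omega^+}E_{t,z},\qquad \Pi=\prod_{z\in\Omega^+}(I-P_{t,z}).$$

The projectors commute, so $\|(I-\Pi)\phi_t\|\le\gamma_g$. Hence some unit vector in the range of $\Pi$ is within $2\gamma_g$ of $\phi_t$.

An observable on $\Omega$, pulled back through $C_t$, is supported on $\Omega^+$. Every unit vector in the range of $\Pi$ therefore has the same marginal on $\Omega$ as $S_t\chi_t$. By uniqueness of purifications, there is a unitary $Y$ on the complement of $\Omega$ with

$$\|\phi_t-YS_t\chi_t\|\le2\gamma_g. \tag{6}$$

*Step 2: closeness of gates.* Apply $U_g^\dagger$ to both vectors in (6). No other layer-$t$ gate crosses the cut of $g$, and neither does $Y$. The first vector now has the Schmidt coefficients of $\phi_{t-1}$, so it has rank at most $r_g$. The second has the Schmidt coefficients of $W_g\chi_{t-1}$, where

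$$W_g=U_g^\dagger(S_{t,u}\otimes S_{t,v})V_g .$$

By Weyl's inequality for singular values, Lemma 9 applies to $W_g$ with $\gamma=\gamma_g$. Define $S_{t-1,u}\otimes S_{t-1,v}$ to be the product unitary it provides. Layer $t$ is a perfect matching, so this defines $S_{t-1}$ exactly once at every site. Setting $\tilde V_t=S_tV_tS_{t-1}^\dagger$ gives

$$\|U_g-\tilde V_g\|\le28\gamma_g/\sigma^2. \tag{7}$$

*Step 3: passing to the previous layer.* We have $P_{t,x}=\tilde V_tP_{t-1,x}\tilde V_t^\dagger$ and $E_{t-1,x}=\|U_tP_{t-1,x}U_t^\dagger\phi_t\|$. Since $P_{t-1,x}$ is supported on $B(x,t-1)$,

$$E_{t-1,x}\le E_{t,x}+2\sum_{g}\|U_g-\tilde V_g\|\le O(L^{2d}\sigma^{-2})\max_{z\in B(x,5L)}E_{t,z}. \tag{8}$$

The sum runs over the layer-$t$ gates that meet $B(x,t-1)$.

*Step 4: the first layer.* For a first-layer pair $g=(u,v)$, let $a=U_g|00\rangle$. Let $b$ be $(S_{1,u}\otimes S_{1,v})V_g|00\rangle$, with its phase adjusted so that $\langle a|b\rangle\ge0$. Then

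$$\|a-b\|^2\le2\big(1-\langle a|b\rangle^2\big)\le2\big(E_{1,u}^2+E_{1,v}^2\big).$$

The plane rotation $T$ taking $a$ to $b$ satisfies $\|T-I\|=\|a-b\|$. Put $\tilde V_g=TU_g$.

Now $\tilde V_1|0^n\rangle\propto S_1\chi_1$, and the factors $S_t$ cancel in $\tilde V|0^n\rangle$, leaving $|\psi\rangle$ up to phase. Iterating (8), and then using (7) or Step 4, gives the stated bound. ∎

### B.3 Proof of Theorem 5

Place the angles of each gate at its lower site. Each site carries at most $15L$ angles, and $e_y$ depends only on the gates in $B(y,2L)$. The parameter shift rule bounds its first and second partial derivatives by $1$. So the problem is $(15L,7L^2)$-local.

Given $\theta$, $x$ and $r$, take $\tilde V$ from Lemma 10. Obtain $\theta'$ by replacing $U_g$ with $\tilde V_g$, up to phase, for every gate whose lower site lies in $B(x,r+2L)$.

If $y\in B(x,r)$, all gates that affect $e_y$ have been replaced. Thus $e_y(\theta')=\langle\psi|O_y|\psi\rangle=0$.

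For general $y$, we may also replace all gates outside the backward light cone of $O_y$ by those of $\tilde V$, without changing $e_y(\theta')$. Telescoping over the remaining gates, and using $O_y^{1/2}|\psi\rangle=0$ and $O_y\le I$, gives

$$\sqrt{e_y(\theta')}\le\sum_{g\subseteq B(y,2L)}\|U_g-\tilde V_g\|\le(2L/\sigma)^{O(L)}\max_{z\in B(y,7L^2)}\sqrt{e_z(\theta)} .$$

This is (3). ∎

## C Random Teachers Are Well Conditioned

Call $V$ *nondegenerate* if every first-layer gate maps $|00\rangle$ to an entangled state and every later gate has operator Schmidt rank four. Each condition says that a determinant is nonzero. These determinants are polynomials in the gate entries, and they do not vanish identically, as Bell state preparation and SWAP show. A Haar random teacher is therefore nondegenerate almost surely.

### C.1 Moving Operators Across the Lattice

**Lemma 11.** *Let $V$ be nondegenerate, and let $u$ be the upper site of a pair in layer $j$. For every operator $X$ on $u$ there is an operator $X'$, supported on sites of $B(u,2j-1)$ of height less than $h(u)$, such that $X\chi_j=X'\chi_j$. The same holds for a lower site, with "less" replaced by "greater".*

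*Proof.* Let $g=(a,u)$ be the pair. If $j=1$, the state on the pair has full Schmidt rank, so $X$ can be replaced by an operator on $a$.

For $j>1$, write $V_g=\sum_{k=1}^4A_k\otimes B_k$, where both families are bases of $\mathsf M_2$. Then $X_uV_g=\sum_kA'_k\otimes B_k$ for some $A'_k$. Every linear map on $\mathsf M_2$, including $A_k\mapsto A'_k$, has the form $A\mapsto\sum_iY_iAZ_i$. Hence $X_uV_g=\sum_iY_iV_gZ_i$ with $Y_i$ and $Z_i$ acting on $a$.

The site $a$ is an upper site in layer $j-1$. By induction, $Z_i\chi_{j-1}=Z_i'\chi_{j-1}$, where $Z_i'$ is supported in $B(u,2j-2)$ at heights at most $h(u)-2$. Therefore

$$X\chi_j=\sum_iY_i\,(V_jZ_i'V_j^\dagger)\,\chi_j .$$

Conjugating by one layer enlarges a support by at most one step, so this operator has the required support. The case of a lower site is symmetric. ∎

**Lemma 12.** *Let $g$ lie in layer $t\ge2$. If $V$ is nondegenerate and $\chi_{t-1}$ has Schmidt rank $r_g$ across the cut of $g$, then $\sigma_g(V)>0$.*

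*Proof.* By (5), it suffices to show that $F$ and $F'$ are injective.

The lower site $u$ of $g$ is an upper site in layer $t-1$. By Lemma 11, each operator $X$ on $u$ has a counterpart $X'$ on $A_g$ with $X\chi_{t-1}=X'\chi_{t-1}$. Since the $l'_\alpha$ are linearly independent, $Xl_\alpha=X'l_\alpha$ for every $\alpha$.

Suppose $\sum_\alpha Y_\alpha l_\alpha=0$ with each $Y_\alpha$ acting on $u$. Apply $ZX'$, where $Z$ is any operator on $u$. Since $X'$ commutes with each $Y_\alpha$,

$$\sum_\alpha ZY_\alpha X\,l_\alpha=0 .$$

Taking linear combinations gives $\sum_\alpha\Phi(Y_\alpha)l_\alpha=0$ for every linear map $\Phi$ on $\mathsf M_2$. Choose $\Phi(Y)=f(Y)I$ for an arbitrary linear functional $f$. The $l_\alpha$ are linearly independent, so $f(Y_\alpha)=0$ for all $f$. Thus every $Y_\alpha=0$, and $F$ is injective.

For $F'$, Lemma 11 moves operators on $v$ to sites of height greater than $h(v)$. These lie outside $A_g\cup\{u,v\}$, and the same argument applies. ∎

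### C.2 Quantitative Bounds

We use a standard fact. If $f\not\equiv0$ is a real-analytic function on a finite product of unitary groups, then there are $c,c'>0$ such that

$$\Pr_{\rm Haar}\big[|f|\le z\big]\le c'z^{c}\qquad\text{for all }z>0. \tag{9}$$

Indeed, in suitable local coordinates, Weierstrass preparation writes $f$ as a nonvanishing function times a monic polynomial in one variable. So $|f|^{-c}$ is locally integrable for small $c$. Compactness and Markov's inequality give (9).

**Lemma 13.** *Fix $d$ and $L$. If the gates are independent with densities at most $\Lambda$, then $\sigma(V)\ge(\varepsilon/(\Lambda n))^{O(1)}$ with probability at least $1-\varepsilon$.*

*Proof.* Consider the marginal of $\mathrm{SWAP}_{uv}\chi_{t-1}$ on $A_g\cup\{u\}$. Let $f_g$ be the elementary symmetric polynomial of degree $4r_g$ in its eigenvalues. By (5), the marginal has rank at most $4r_g$. So $f_g$ is the product of its $4r_g$ largest eigenvalues, and $f_g\le\sigma_g^2$.

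The function $f_g$ is a polynomial in the entries, and their conjugates, of the $O(1)$ gates in $B(u,4L)$. Up to translation it depends only on the layer of $g$ and the directions $\mathbf a_1,\dots,\mathbf a_L$. In particular, it does not depend on $n$.

Almost every $V$ is nondegenerate. Almost every $V$ also attains the maximal rank $r_g$, because some minor of that size is a nonzero polynomial. So $f_g\not\equiv0$ by Lemma 12.

Now (9) gives $\Pr[\sigma_g^2\le z]\le\Lambda^{O(1)}c'z^c$, with constants depending only on $d$ and $L$. A union bound over at most $nL/2$ gates finishes the proof. ∎

**Lemma 14.** *Under the hypothesis of Corollary 2, $\sigma(V)\ge s^{L^2}$.*

*Proof.* Here $A_g\cup\{u\}$ is the interval $[u-2t,u]$, so the cut consists of two bonds. Regard the added SWAP as a layer-$t$ gate.

At each bond, take the last gate that crosses it, together with its backward light cone. This gives a triangle of $t-1$ layers at the left bond and a triangle of $t$ layers at the right bond. They act on disjoint qubits. Every other gate can be applied after the triangles and does not cross the cut. The Schmidt coefficients are therefore those of the tensor product of the two triangle states.

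A triangle of $j$ layers has $j$ output legs on each side of its bond. Read it from left to right, treating the wires that leave layer $k$ as the $k$-th register.

- A first-layer gate acts on register $1$ by the $2\times2$ coefficient matrix of its output state.
- A gate $W$ in layer $k\ge2$ acts on registers $k-1$ and $k$ by $\widehat W$, up to a reordering of indices.

The triangle's $2^j\times2^j$ coefficient matrix is the product of these factors. Each has smallest singular value at least $s$, and the two triangles contain $t^2$ gates in total. Hence there are $2^{2t-1}$ Schmidt coefficients, all at least $s^{t^2}$.

Without the SWAP, the right triangle has $t-2$ layers. The same description then shows that the maximal rank is $r_g=2^{2t-3}$. Thus $4r_g=2^{2t-1}$ and $\sigma_g\ge s^{t^2}\ge s^{L^2}$. ∎

## D Proofs of the Main Results

*Proof of Theorem 1.* By Lemma 13 and Theorem 5, with probability at least $1-\varepsilon$ the problem is $\kappa$-repairable with $\kappa=(\Lambda n/\varepsilon)^{O(1)}$, for every admissible choice of observables. Haar measure is the case $\Lambda=1$. Apply Theorem 4 and use $\langle\theta|H|\theta\rangle\le\sum_xe_x(\theta)$. ∎

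*Proof of Corollary 2.* The first claim follows from Lemma 14 and Theorems 4 and 5.

For the second, let $f$ be the squared modulus of $\det\widehat V_g$, or of the determinant of the coefficient matrix of $V_g|00\rangle$. All singular values of these matrices are at most $2$, so the smallest is at least $\sqrt f/8$. Apply (9) on $\mathrm U(4)$ and take a union bound over the at most $n^2$ gates. This does not use independence. ∎

*Proof of Corollary 3.* Let $O_x$ project onto the kernel of the marginal of $|\psi\rangle$ on $B(x,L)$. The projector $P_x$ is supported on this ball and annihilates $|\psi\rangle$. Hence $P_x\le O_x$, and these observables are admissible.

Apply (9) to the elementary symmetric polynomial in the marginal's eigenvalues whose degree is its maximal possible rank. As in Lemma 13, with probability at least $1-\varepsilon$, every nonzero eigenvalue of every such marginal is at least some $\lambda=(\varepsilon/n)^{O(1)}$.

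These marginals have constant dimension. Polynomially many copies therefore suffice to estimate all of them to within a small constant times $\tau\lambda$, with probability at least $1-\varepsilon$. By the Davis–Kahan theorem, the spectral projector of each estimate onto eigenvalues below $\lambda/2$ is then within $\tau$ of $O_x$.

Expectation values of these projectors in the student state, and their parameter shifts, are thus valid estimates with tolerance $\tau$. Theorem 1 applies. ∎
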